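\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\eps}{\varepsilon}

\title{On the Error Resistance of Linear Classifiers with Unbounded Weights,\\
and a Lower Bound for Threshold Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without distributional assumptions, the rate of adversarial errors that hinge loss minimization
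tolerates shrinks with the margin, and the rate that generic methods tolerate shrinks with the
dimension. We give a guarantee for sparse data that depends on neither. Examples have at most $s$
active attributes out of infinitely many. The target has $k$ nonzero weights of arbitrary magnitudes,
and we assume only that the weights active on an example do not nearly cancel. Decision lists are the
basic case. For every fixed $\alpha>0$, we learn decision lists under any distribution from
$\mathrm{poly}(s,k)$ examples, with a $1/\mathrm{poly}(s,k)$ fraction of them corrupted, in time
$(2sk)^{O(k^{\alpha})}$. With more examples and less noise the time drops to $(2sk)^{k^{o(1)}}$. The best
previous exponent was $\tilde O(k^{1/3})$, even without noise.

The same argument shows that the Inner Product function requires decision lists of exact threshold
functions of length $n^{\Omega(\log n)}$. To our knowledge this is the first superpolynomial lower
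bound for that model, which Chattopadhyay and Mande identified as an obstacle to lower bounds for
depth-two threshold circuits. The bound extends to all depth-two threshold circuits whose top gate
avoids exponentially fine cancellation, with no restriction on the size of the weights in either layer.
\end{abstract}

\section{Introduction}

Linear classifiers are usually trained by minimizing a convex loss on data that contains errors.
Talwar~\cite{Talwar} asked why this works as well as it does, and which conditions on the data make
efficient robust learning possible. He showed that a margin, together with a density condition on the
examples, lets the hinge loss withstand a constant fraction of flipped labels in natural data models.

Consider a spam filter, one of the motivating examples of that work. A message contains a few hundred
tokens from an essentially unlimited vocabulary, with arbitrary correlations among them. A natural
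classifier is a list of rules with exceptions: a trusted sender overrides a suspicious link, a forged
header overrides a trusted sender, and so on. Such a \emph{decision list}~\cite{Rivest} is a linear
classifier. But each rule must outweigh all later ones, so a list of $k$ rules can have margin
$2^{-\Omega(k)}$.

Neither standard distribution-free guarantee helps here. To reach error $\eps$, convex surrogates tolerate
a corruption rate of about $\eps$ times the margin, and no more in the worst
case~\cite{Servedio03,LS11,BLSS}. The generic method of Kearns and Li~\cite{KL} needs no margin, but
tolerates only about $\eps$ divided by the dimension. So we ask: \emph{Can a linear classifier be learned
robustly when the margin is exponentially small and the dimension is unbounded?}

The question is hard even without errors. The problem of learning decision lists over an infinite attribute
space goes back to Blum~\cite{Blum,BHL}. The fastest algorithm we know of is that of Klivans and
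Servedio~\cite{KS}, which uses a polynomial feature map and takes time exponential in $\tilde O(k^{1/3})$. Under
every fixed feature map, some decision list has margin $2^{-\Omega(k^{1/3})}$~\cite{BVW,LinSh}. This leads to a
second question: \emph{Can features chosen from the data do substantially better?}

We answer both questions positively. In place of the margin we use a \emph{relative margin}, which compares the
score of an example with the largest weight active on that example. Every decision list has relative margin
$1/2$.

\begin{thm}[Informal]\label{thm:intro-learn}
Suppose that examples have at most $s$ active attributes and are labeled by a linear classifier with $k$ terms
and relative margin $\gamma$. Let $W=2sk/\gamma$. For every integer $R\ge1$ and every distribution, one can learn
to error $\eps$ from $W^{O(2^R)}\,\mathrm{poly}(1/\eps)$ examples in time
$W^{O(2^Rk^{1/R})}\,\mathrm{poly}(1/\eps)$, even if an adversary replaces an $\eps W^{-O(2^R)}$ fraction of the
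examples.
\end{thm}

For constant $R$, the sample size and the inverse noise rate are polynomial. For $R\approx\sqrt{\log k}$, the
exponent of $W$ in the running time is $O(4^{\sqrt{\log k}})=k^{o(1)}$. Logarithms are in base two.

\subsection{Results and Techniques}

A first attempt is to keep the attributes of frequency at least $p$ and treat the others as noise. This leaves
dimension $s/p$ and adds noise $kp$. The method of Kearns and Li needs the product of these two quantities to be
small, and the product is $sk$ for every choice of $p$. The same loss appears in circuit complexity. Alman and
Williams~\cite{AW} showed that a depth-two threshold circuit agrees, on all but an $\eta$ fraction of inputs, with
a linear classifier whose dimension is $1/\eta$ times a polynomial in the size of the circuit. Lower bounds based
on dimension cannot absorb this polynomial factor.

Our main tool is the \textbf{Isolation Lemma}. For any distribution on sparse examples, it constructs a short list of
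\textbf{cells}, each a conjunction of noticeable probability, without looking at the labels. For every ordered list
of $k$ rules there is a cell on which the first rule to fire is almost always the same one.

The proof is a dichotomy. Take the first rule that is not rare, and call its condition the pivot. Every earlier rule
is rare, but some may become likely once we condition on the pivot. If few do, we condition on the pivot and are left
with a much shorter list. If many do, we use sparsity: in the entire attribute space, only a bounded number of rare
attributes become likely given the pivot. We can find all of them and discard the few examples in which they occur,
which disables many rules at once. In both cases only the pivot has to be guessed.

When the terms of a classifier are ordered by weight, the relative margin becomes an ordinary margin on the isolating
cell. As in~\cite{Talwar}, we then argue about gradients. On that cell the inliers contribute more to the gradient
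than the outliers can cancel. Hence descent on a smoothed hinge loss, with cells as features, keeps making progress
until the training error is small.

Because the cells do not depend on the target, the lemma also limits how many orthogonal functions these classifiers
can express. Let $\IP_n(u,v)=(-1)^{\sum_i u_iv_i}$ for $u,v\in\{0,1\}^n$. An \emph{exact threshold function} is the
indicator of a linear equation with arbitrary real coefficients.

\begin{thm}\label{thm:intro-eldl}
Every decision list of exact threshold functions that computes $\IP_n$ has length at least
$n^{(1/4-o(1))\log n}$.
\end{thm}

Corollary~\ref{cor:thr} extends this to depth-two threshold circuits whose top gate has relative margin
$2^{-n^{1-\alpha}}$, for any fixed $\alpha\in(0,1)$. Moreover, bottom gates with small weights are exempt from the
condition.

Several questions remain open. Our algorithm does not run in polynomial time, and it works in the PAC model rather
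than the mistake-bound model. It needs sparse examples, so it does not learn decision lists attribute-efficiently on
dense inputs. Our lower bounds are quasi-polynomial rather than exponential, and they do not cover depth-two
threshold circuits with arbitrary cancellation.

Section~\ref{sec:prelims} gives the definitions and Section~\ref{sec:isolation} proves the Isolation Lemma.
Section~\ref{sec:descent} uses it to fit a corrupted sample, and Section~\ref{sec:general} proves generalization.
Section~\ref{sec:apps} derives the learning guarantees and the circuit lower bounds.

\subsection{Related Work}

Most work on robust linear classification restricts the distribution. Shen~\cite{Shen} extended Talwar's analysis to
a constant rate of malicious noise. For the uniform distribution on the hypercube, recent algorithms need no
margin~\cite{CKSV,DIM}. For arbitrary distributions, Long and Servedio~\cite{LS11} improve on convex surrogates by a
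factor that is the square root of a logarithm. Daniely, Linial and Shalev-Shwartz~\cite{DLS} show that efficient
kernel methods gain at most polylogarithmic factors.

For decision lists, Servedio, Tan and Thaler~\cite{STT} give further tradeoffs between time and sample size within the
polynomial method of~\cite{KS}. Long and Servedio~\cite{LS06} obtain attribute-efficient algorithms for distributions
that are not too concentrated. Our descent procedure is a form of smooth boosting~\cite{Servedio03}, viewed as
gradient descent~\cite{MBBF}. The new ingredient is the weak learner.

Exponential lower bounds for $\IP_n$ are known for three subclasses of depth-two threshold circuits: those with small
weights at the top~\cite{HMPST,Nisan}, those with small weights at the bottom~\cite{Forster,FKLMSS}, and decision lists
of threshold functions~\cite{TV}. Hansen and Podolskii~\cite{HP} began the systematic study of exact threshold
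circuits. Chattopadhyay and Mande~\cite{CM} showed that a short decision list of equalities can have exponential
sign-rank, so that the method of~\cite{Forster} fails on it. They posed the problem of proving lower bounds for
decision lists of exact threshold functions. Strong bounds were known when the output labels alternate a bounded number
of times along the list~\cite{DVMS}.

Passing to the first rule that fires with noticeable probability is a familiar step in lower bounds for decision
lists; see for example~\cite{IW}. Our final counting step is the argument that parities are hard for statistical
queries~\cite{BFJKMR}. We handle gates with small weights using Forster's theorem~\cite{Forster}.

\section{Preliminaries}\label{sec:prelims}

Let $\mathcal A$ be a countable set of attributes. It contains a special attribute $\star$ that is always active.
The examples lie in
\[
\cX_s=\{x\in\{0,1\}^{\mathcal A}: x_\star=1,\ \|x\|_1\le s\},
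\]
and their labels lie in $\{-1,+1\}$. A \emph{literal} is one of the functions $x_a$ or $1-x_a$. We write $\one$ for the
constant literal $x_\star$. A \emph{conjunction} is a product of literals. We identify literals and conjunctions with
the events on which they equal $1$. In running times, comparing two attribute names takes one step.

\begin{defn}[Relative margin]
A \emph{$k$-term classifier} is a function $f=\sum_{j=1}^k c_j\lambda_j$, where the $c_j$ are real and the $\lambda_j$
are literals. For $\gamma\in(0,1]$, we say that $f$ \emph{separates $(x,y)$ with relative margin $\gamma$} if
\[
yf(x)>0\qquad\text{and}\qquad yf(x)\ \ge\ \gamma\max_j |c_j|\lambda_j(x).
\]
\end{defn}

An ordinary margin, $y\langle w,x\rangle\ge\gamma\|w\|_2\|x\|_2>0$, implies relative margin $\gamma$. The converse fails
badly, as the next example shows.

\medskip\noindent{\bf Decision lists:} A decision list of length $k$ is a sequence of rules
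$(\lambda_1,b_1),\dots,(\lambda_k,b_k)$ with $b_j\in\{-1,+1\}$ and $\lambda_k=\one$. It outputs $b_i$ for the least $i$
with $\lambda_i(x)=1$. Put $f=\sum_j b_j3^{-j}\lambda_j$. On such an $x$,
\begin{equation}\label{eq:dl}
b_if(x)\ \ge\ 3^{-i}-\sum_{j>i}3^{-j}\ \ge\ \tfrac12\,3^{-i}.
\end{equation}
So $f$ has relative margin $1/2$ on every example labeled by the list. The same calculation applies when the conditions
$\lambda_j$ are arbitrary Boolean functions.

\medskip\noindent{\bf Error model:} We allow both misspecification and nasty noise~\cite{BEK}. Let $\mu$ be a
distribution on $\cX_s\times\{-1,+1\}$. We call $\mu$ \emph{$(k,\gamma,\eta)$-separable} if some $k$-term classifier
separates a draw from $\mu$ with relative margin $\gamma$, except with probability $\eta$. An \emph{$\eta$-corrupted
sample} is obtained by drawing $m$ independent examples from $\mu$. An adversary then inspects them and replaces at most
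$\eta m$ of them by arbitrary elements of $\cX_s\times\{-1,+1\}$. The error of a hypothesis is measured under $\mu$.

\medskip\noindent{\bf Surrogate loss:} We use the smoothed hinge loss
\[
\ell(t)=\begin{cases}\frac12-t& t\le0,\\ \frac12(1-t)^2& 0\le t\le1,\\ 0& t\ge1.\end{cases}
\]
Its derivative is $1$-Lipschitz. The value $-\ell'(t)$ lies in $[0,1]$, and it equals $1$ for $t\le0$.

\section{The Isolation Lemma}\label{sec:isolation}

In this section $D$ is a probability distribution on a finite set $\Omega$, and each point of $\Omega$ carries an
example $x\in\cX_s$. An event is any subset of $\Omega$. There are no labels. For a list of literals
$\lambda_1,\dots,\lambda_k$, we set $\lambda_{k+1}=\one$ and let $\first(x)$ be the least $i$ with $\lambda_i(x)=1$.

Fix positive integers $s,k,R$ and a number $\beta\in(0,1)$. Define
\begin{equation}\label{eq:params}
F=\lfloor k^{1/R}\rfloor+1,\qquad \kappa=\frac{\beta}{48skF},\qquad
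\eta_r=\beta\kappa^{2^r-1}\quad(0\le r\le R).
\end{equation}
Then $k<F^R$ and $F\le2k^{1/R}$. Also $\eta_0=\beta$ and $\eta_r\ge s\kappa^{2^r}$.

\begin{lem}[Isolation Lemma]\label{lem:isolation}
For every $D$ there is a family $\cC(D)$ of conjunctions, called cells, with the following properties.
\begin{enumerate}
\item There are at most $\kappa^{-F2^{R+1}}$ cells. They can be listed in time polynomial in this bound and in
$|\Omega|$.
\item Every cell $C$ has at most $2/\eta_R$ literals and satisfies $D(C)\ge\eta_R/\beta$.
\item For every list of literals $\lambda_1,\dots,\lambda_k$ and every event $B$ with $D(B)\le\eta_R$, there are a cell
$C$ and an index $i\le k+1$ such that
\[
D\big(B\cup\{\first(x)\ne i\}\ \big|\ C\big)\ \le\ \beta.
\]
\end{enumerate}
\end{lem}

The cells are built in $R$ levels. At level $r\ge1$ we use the thresholds
\begin{equation}\label{eq:thresholds}
\theta_r=\frac{\eta_{r-1}}{2k},\qquad p_r=\frac{\theta_r}{6sF},\qquad\text{which satisfy}\qquad
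\eta_r=\frac{p_r\eta_{r-1}}4 .
\end{equation}

\begin{defn}
Fix a level $r$ and a distribution $P$ on $\Omega$. A literal $\lambda$ is \emph{rare} if $P(\lambda)<p_r$. A literal
$\pi\in\{x_a,1-x_a\}$ is a \emph{pivot} if $P(\pi)\ge p_r$ and $P(x_a)\ge p_r$. The \emph{shadow} of a pivot $\pi$ is
\[
S(\pi)=\{\lambda:\ \lambda\text{ is rare and }P(\lambda\mid\pi)\ge\theta_r\}.
\]
To \emph{trim} at $\pi$ is to condition $P$ on every literal of $S(\pi)$ being false. To \emph{zoom} at $\pi$ is to
condition $P$ on $\pi$.
\end{defn}

Note that $\one$ is always a pivot. The next lemma is the only place in the construction where we use sparsity.

\begin{lem}\label{lem:shadow}
There are at most $2s/p_r$ pivots. Each shadow has at most $3s/\theta_r$ literals. A trim discards probability at most
$1/(2F)$.
\end{lem}
\begin{proof}
We have $\sum_aP(x_a)\le s$. So at most $s/p_r$ attributes satisfy $P(x_a)\ge p_r$, and each gives at most two pivots.

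If $1-x_a$ is rare, then $P(x_a)>1/2$. There are fewer than $2s$ such attributes. An example also satisfies at most $s$
literals of the form $x_a$. So every example satisfies at most $3s$ rare literals. Taking the expectation given $\pi$,
\[
\sum_{\lambda\text{ rare}}P(\lambda\mid\pi)\le3s,
\]
and therefore $|S(\pi)|\le3s/\theta_r$. By a union bound, some literal of $S(\pi)$ is true with probability at most
$3sp_r/\theta_r=1/(2F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
A \emph{level-$r$ move} consists of at most $F-1$ trims followed by one zoom. Each operation uses the thresholds of
level $r$, and its pivot and shadow refer to the distribution left by the preceding operations. Altogether a move
conditions $D$ on a conjunction $A$. Let $\cC_0(D)=\{\one\}$, and let
\[
\cC_r(D)=\{A\cdot C':\ A\text{ arises from a level-$r$ move on }D,\ \ C'\in\cC_{r-1}(D(\,\cdot\mid A))\}.
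\]
We take $\cC(D)=\cC_R(D)$.

\medskip\noindent{\bf Property 1.} A move is determined by its sequence of pivots. So the number of level-$r$ moves is at
most
\[
\sum_{t=1}^F(2s/p_r)^t\le(4s/p_r)^F\le(s/\eta_r)^F\le\kappa^{-F2^r}.
\]
The product of these bounds over $r\le R$ is at most $\kappa^{-F2^{R+1}}$. Pivots and shadows involve only attributes
that are active somewhere on $\Omega$. There are at most $s|\Omega|$ of these, so all the moves can be computed directly.

\medskip\noindent{\bf Property 2.} A level-$r$ move contributes at most $3sF/\theta_r\le1/\eta_r$ literals. These bounds
sum to at most $2/\eta_R$, because $\eta_r\le\eta_{r-1}/2$. The trims of a move together retain probability at least
$(1-\frac1{2F})^{F-1}\ge\frac12$. Hence $D(A)\ge p_r/2\ge\eta_r/\eta_{r-1}$. The product over all levels is at least
$\eta_R/\beta$.

\medskip\noindent{\bf Property 3.} We prove the following statement by induction on $r$.
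\begin{quote}
For every $D$, every list of $k'\le k$ literals with $k'<F^r$, and every event $B$ with $D(B)\le\eta_r$, there are
$C\in\cC_r(D)$ and $i\le k'+1$ such that $D(B\cup\{\first(x)\neq i\}\mid C)\le\beta$.
\end{quote}
For $r=0$ the list is empty, so $\first$ is constant, and $D(B)\le\eta_0=\beta$.

Let $r\ge1$. We construct a move, starting from $P=D$. Let $i\le k'+1$ be the least index for which $\lambda_i$ is not
rare under $P$. If $\lambda_i$ is a pivot, put $\pi=\lambda_i$. Otherwise $\lambda_i=1-x_a$ with $P(x_a)<p_r$, and we put
$\pi=\one$. In both cases
\begin{equation}\label{eq:pivot}
P(\lambda_i=0\mid\pi)\le\theta_r,
\end{equation}
and this probability is zero if $i=k'+1$. Let $J=\{j<i:\lambda_j\in S(\pi)\}$.

\medskip\noindent{\bf Case 1: $|J|\ge F^{r-1}$.} We trim at $\pi$, and then choose $i$, $\pi$ and $J$ afresh for the new
distribution $P$. For each $j\in J$, the literal $\lambda_j$ had positive probability before the trim and has probability
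zero from then on. So no index belongs to $J$ in two different rounds. Since $k'<F^r$, this case occurs at most $F-1$
times.

\medskip\noindent{\bf Case 2: $|J|<F^{r-1}$.} We zoom at $\pi$. This completes a move, with conjunction $A$. Write
$D'=P(\,\cdot\mid\pi)=D(\,\cdot\mid A)$, and define
\[
B'=B\ \cup\ \{\lambda_i=0\}\ \cup\bigcup_{j<i,\ j\notin J}\{\lambda_j=1\}.
\]
Since $D(A)\ge p_r/2$, we have $D'(B)\le2\eta_r/p_r=\eta_{r-1}/2$. For $j<i$ with $j\notin J$, the literal $\lambda_j$ is
rare but is not in the shadow, so $D'(\lambda_j)<\theta_r$. Together with \eqref{eq:pivot}, this shows that we have added
to $B$ at most $k$ nonempty events, each of $D'$-probability at most $\theta_r$. Thus
\[
D'(B')\le\eta_{r-1}/2+k\theta_r=\eta_{r-1}.
\]

Apply the induction hypothesis to $D'$, the event $B'$ and the sublist $(\lambda_j)_{j\in J}$. It gives
$C'\in\cC_{r-1}(D')$ with the following property. Given $C'$, with probability at least $1-\beta$ the point lies outside
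$B'$ and the function $\first$ of the sublist takes one fixed value. Outside $B'$, that value determines $\first$ for the
full list: it is the least $j\in J$ with $\lambda_j(x)=1$ if there is one, and it is $i$ otherwise. Since $B\subseteq B'$,
the cell $A\cdot C'$ is as required.
\end{proof}

\begin{remark}
The family $\cC(D)$ is chosen before the list and the event $B$. The learning algorithm uses this to search the family.
The lower bound uses it to apply one family to $2^n$ different targets.
\end{remark}

\section{Minimizing the Hinge Loss over Cells}\label{sec:descent}

In this section and the next we take $\beta=\gamma/(4k)$ in \eqref{eq:params}. The points of $\Omega$ now carry labels as
well. We first show that some cell supplies a feature that correlates with the label, whatever the outliers are.

\begin{lem}\label{lem:weak}
Suppose that a $k$-term classifier separates a draw from $D$ with relative margin $\gamma$, except with probability
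$\eta_R$. Then there are a cell $C\in\cC(D)$ and a literal $\lambda$ such that
$|\Ex_D[y\,C(x)\lambda(x)]|\ge\eta_R$.
\end{lem}
\begin{proof}
Order the terms of the classifier $f=\sum_jc_j\lambda_j$ so that $|c_1|\ge\dots\ge|c_k|$. Let $B$ be the set of points
that $f$ does not separate with relative margin $\gamma$. Take $C$ and $i$ from Lemma~\ref{lem:isolation}, and let
$G=\{\first(x)=i\}\setminus B$. Then $D(G\mid C)\ge1-\beta$.

Put $g=\sum_{j\ge i}c_j\lambda_j$. On $G$ we have $g=f\neq0$, so $i\le k$ and $c_i\neq0$. Moreover $yg\ge\gamma|c_i|$ on
$G$, while $|g|\le k|c_i|$ everywhere. Therefore
\[
\Ex_D[yg\mid C]\ \ge\ |c_i|\big(\gamma(1-\beta)-k\beta\big)\ \ge\ \gamma|c_i|/2 .
\]
The coefficients of $g$ sum to at most $k|c_i|$ in absolute value. Hence some $j\ge i$ satisfies
$|\Ex_D[y\lambda_j\mid C]|\ge\gamma/(2k)\ge\beta$. Multiplying by $D(C)\ge\eta_R/\beta$ proves the lemma.
\end{proof}

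\noindent{\bf The algorithm:} The input is a sample $(x^1,y^1),\dots,(x^m,y^m)$ and an accuracy $\eps\in(0,1)$. Let
$\tau=\eps\eta_R/2$. Start with $H=0$ and repeat the following steps.
\begin{enumerate}
\item Compute the weights $\omega_t=-\ell'(y^tH(x^t))$ and their average $\bar\omega$. If $\bar\omega\le\eps/2$, output
$\sign(H)$ and stop.
\item Let $D$ be the distribution on $\{1,\dots,m\}$ proportional to the weights. Search for a function
$h=\pm C\lambda$ with $C\in\cC(D)$, with $\lambda$ a literal, and with $\Ex_D[yh]\ge\eta_R$. If there is none, report
failure.
\item Replace $H$ by $H+\tau h$.
\end{enumerate}
In Step 2 it suffices to try the at most $2sm$ literals whose attribute is active somewhere in the sample. Every other
literal agrees on the sample with $\one$ or with $1-\one$.

\begin{thm}\label{thm:fit}
Suppose that a $k$-term classifier separates all but a $\tau$ fraction of the sample with relative margin $\gamma$. Then
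the algorithm does not fail, makes at most $1/\tau^2$ updates, and outputs a classifier with training error at most
$\eps/2$.
\end{thm}
\begin{proof}
Consider an iteration with $\bar\omega>\eps/2$. Every weight is at most $1$, so the points that are not separated have
$D$-probability at most $\tau/\bar\omega\le\eta_R$. By Lemma~\ref{lem:weak}, the search in Step 2 succeeds.

Write $\mathcal L(H)=\frac1m\sum_t\ell(y^tH(x^t))$. Since $\ell'$ is $1$-Lipschitz and $|h|\le1$,
\[
\mathcal L(H+\tau h)\ \le\ \mathcal L(H)-\tau\bar\omega\,\Ex_D[yh]+\frac{\tau^2}2\ \le\ \mathcal L(H)-\frac{\tau^2}2 .
\]
The loss starts at $1/2$ and is nonnegative, so there are at most $1/\tau^2$ updates. A misclassified point has weight
$1$. So the final training error is at most $\bar\omega\le\eps/2$.
\end{proof}

\section{Generalization: Empirical to Distributions}\label{sec:general}

Let $T=\lceil1/\tau^2\rceil$ and $L=\lceil2/\eta_R\rceil+1$. Let $\mathcal H$ be the class of functions
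$\sign(h_1+\dots+h_T)$, where each $h_t$ is plus or minus a conjunction of $L$ literals. We can pad with the literals
$\one$ and $1-\one$, so the output in Theorem~\ref{thm:fit} lies in $\mathcal H$. There are infinitely many attributes,
but sparsity keeps this class small.

\begin{lem}\label{lem:uniform}
Let $\mu$ be any distribution on $\cX_s\times\{-1,+1\}$. There is an
$m_0=O\big(\eps^{-2}(LT\log(LTs/\eps)+\log(1/\delta))\big)$ such that the following holds for $m\ge m_0$. With probability
at least $1-\delta/2$ over $m$ independent examples, the empirical error of every function in $\mathcal H$ is within
$\eps/4$ of its error under $\mu$.
\end{lem}
\begin{proof}
On any $2m$ examples at most $2ms$ attributes are active. So literals have at most $4ms$ distinct restrictions to those
examples. Hence $\mathcal H$ has at most $(2(4ms)^L)^T\le(8ms)^{LT}$ restrictions. By the Vapnik--Chervonenkis
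inequality~\cite{VC}, the failure probability is at most $4(8ms)^{LT}\exp(-m\eps^2/128)$. This is at most $\delta/2$ for
$m\ge m_0$.
\end{proof}

\section{Applications}\label{sec:apps}

\noindent{\bf Learning with Adversarial Errors}

\smallskip
We now state Theorem~\ref{thm:intro-learn} precisely. It covers the nasty noise model and, through the separability
parameter, the agnostic model.

\begin{thm}[Robust learning]\label{thm:learn}
There are an absolute constant $K$ and an algorithm with the following guarantee. The algorithm is given $s,k,R,\gamma$ and
$\eps,\delta\in(0,1)$. Let $W=2sk/\gamma$ and $\eta\le\eps W^{-K2^R}$, and suppose that $\mu$ is
$(k,\gamma,\eta)$-separable. From an $\eta$-corrupted sample of size
\[
W^{O(2^R)}\,\mathrm{poly}(1/\eps,\log(1/\delta)),
\]
the algorithm outputs a hypothesis with error at most $\eps$ under $\mu$, with probability at least $1-\delta$. Its running
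time is $W^{O(2^Rk^{1/R})}\,\mathrm{poly}(1/\eps,\log(1/\delta))$.
\end{thm}
\begin{proof}
With $\beta=\gamma/(4k)$ we have $1/\kappa\le384sk^3/\gamma\le W^9$. Hence $\eta_R\ge W^{-9\cdot2^R}$. For large enough
$K$ this gives $\eta\le\tau/3$.

Take $m\ge m_0$ with $m\ge9\ln(2/\delta)/\tau$. By a Chernoff bound, with probability at least $1-\delta/2$ the target
separates all but a $2\tau/3$ fraction of the clean sample. It then separates all but a $\tau$ fraction of the corrupted
sample. By Theorem~\ref{thm:fit}, the output has error at most $\eps/2$ on the corrupted sample. Its error on the clean
sample is therefore at most $\eps/2+\eta\le3\eps/4$. Lemma~\ref{lem:uniform}, applied to the clean sample, bounds its
error under $\mu$ by $\eps$.

The quantities $L$, $T$ and $m$ are all at most $W^{O(2^R)}\mathrm{poly}(1/\eps,\log(1/\delta))$. Each iteration examines
at most $\kappa^{-F2^{R+1}}=W^{O(2^Rk^{1/R})}$ cells.
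\end{proof}

\begin{cor}[Decision lists]
Consider decision lists of length $k\ge2$ over $\cX_s$, under an arbitrary distribution.
\begin{enumerate}
\item For every fixed $\alpha>0$, they can be learned to error $\eps$ from $\mathrm{poly}(s,k,1/\eps)$ examples, with nasty
noise of rate $\eps/\mathrm{poly}(s,k)$, in time $(2sk)^{O(k^\alpha)}\mathrm{poly}(1/\eps)$.
\item They can be learned to error $\eps$ in time $(2sk)^{O(4^{\sqrt{\log k}})}\mathrm{poly}(1/\eps)$, with nasty noise of
rate $\eps\,(2sk)^{-O(2^{\sqrt{\log k}})}$.
\end{enumerate}
\end{cor}
\begin{proof}
By \eqref{eq:dl} we may take $\gamma=1/2$. Use $R=\lceil1/\alpha\rceil$ for the first claim and
$R=\lceil\sqrt{\log k}\,\rceil$ for the second.
\end{proof}

\medskip\noindent{\bf Lower Bounds for Threshold Circuits}

\smallskip
An \emph{equality gate} on $\{0,1\}^n\times\{0,1\}^n$ is a function $g(u,v)$ that equals $1$ if $a(u)=b(v)$ and $0$
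otherwise, where $a$ and $b$ are arbitrary functions. Every exact threshold function of $(u,v)$ is an equality gate, and
so is the constant $1$. We consider expressions
\begin{equation}\label{eq:form}
f(u,v)=V(u,v)+\sum_{j=1}^kc_jg_j(u,v),
\end{equation}
where $k\ge1$, the $g_j$ are equality gates, and $V$ is a real matrix of rank at most $d$. We allow $d=0$. Call $f$
\emph{$\gamma$-correct} at $(u,v)$ if $\IP_n(u,v)f(u,v)$ is positive and is at least $\gamma\max_j|c_j|g_j(u,v)$. There is
no restriction on the size of the $c_j$ or of the entries of $V$.

\begin{thm}\label{thm:lower}
There is an absolute constant $K$ such that the following holds for all $\gamma\in(0,1]$ and all integers $R\ge1$. Let $f$
be as in \eqref{eq:form}, and let $W=2k(d+1)/\gamma$. If $f$ is $\gamma$-correct on all but a $W^{-K2^R}$ fraction of the
inputs, then
\[
n\ \le\ K\,2^R\,k^{1/R}\log W .
\]
\end{thm}

To handle $V$ we use the following result. For $\Delta=1$, which corresponds to $d=0$, it is trivial.

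\begin{thm}[Forster~\cite{Forster}]\label{thm:forster}
Let $\psi_1,\dots,\psi_M\in\R^\Delta$ with $M\ge\Delta$, and suppose that any $\Delta$ of them are linearly independent.
Then there is an invertible matrix $A$ such that the unit vectors $z_t=A\psi_t/\|A\psi_t\|_2$ satisfy
$\frac1M\sum_tz_tz_t^\top=I/\Delta$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We regard the columns $v$ as examples and each row $u$ as a classifier. We attach a bounded feature vector to each cell and
show that at least half of the rows correlate with one of these vectors. Orthogonality of the rows then bounds their number.

\medskip\noindent{\bf Setup.} Let $\Delta=d+1$. Write $V(u,v)=\langle\phi(u),\psi(v)\rangle$ with vectors in $\R^\Delta$,
where the first coordinate of every $\psi(v)$ is $1$. Perturb the other coordinates so that any $\Delta$ of the vectors
$\psi(v)$ are linearly independent. There are finitely many inputs. So for a small enough perturbation, $f$ is
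$\gamma'$-correct with $\gamma'=\gamma/2$ wherever it was $\gamma$-correct before.

Order the gates so that $|c_1|\ge\dots\ge|c_k|$, and let $g_j$ test whether $a_j(u)=b_j(v)$. The attributes are $\star$ and
the pairs $(j,e)$, where $e$ is a value of $a_j$ or $b_j$. Let $x(v)$ be the example whose active attributes are $\star$ and
$(j,b_j(v))$ for $j\le k$. Thus $x(v)\in\cX_s$ with $s=k+1$. For fixed $u$, the gate $g_j(u,\cdot)$ is the literal
$\lambda_j=x_{(j,a_j(u))}$.

Let $D$ be the uniform distribution on the columns. Apply Lemma~\ref{lem:isolation} with
\[
\beta=\frac{\gamma'}{9k\Delta}.
\]
Then $1/\kappa\le W^{O(1)}$ and $\eta_R\ge W^{-O(2^R)}$. Call a row \emph{good} if $f$ is $\gamma'$-correct on all but an
$\eta_R$ fraction of it. For large enough $K$ we have $W^{-K2^R}\le\eta_R/2$. So at least $2^{n-1}$ rows are good.

Every cell contains at least $\eta_R2^n$ columns. If $\eta_R2^n<\Delta$, the claimed bound on $n$ already holds. So we may
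assume that every cell contains at least $\Delta$ columns.

\medskip\noindent{\bf The features of a cell.} Fix a cell $C$. Apply Theorem~\ref{thm:forster} to the vectors $\psi(v)$ with
$v\in C$, and let $A$ be the resulting matrix. For $v\in C$ put $\sigma(v)=1/\|A\psi(v)\|_2$ and $z(v)=\sigma(v)A\psi(v)$.
For a function $q(v)=\langle\xi,\psi(v)\rangle$, write $\|q\|_C=\|A^{-\top}\xi\|_2$. Then
$\sigma q=\langle A^{-\top}\xi,z\rangle$, so $\Ex[(\sigma q)^2\mid C]=\|q\|_C^2/\Delta$. It follows that
\begin{equation}\label{eq:forster}
\sigma|q|\le\|q\|_C\ \text{ on }C,\qquad\qquad \Ex\big[\sigma|q|\ \big|\ C\big]\ge\|q\|_C/\Delta .
\end{equation}
The constant function $1$ has this form, and so does each row $V_u=V(u,\cdot)$. Define
\[
\Phi_C(v)=\Big(z(v),\ \frac{\sigma(v)}{\|1\|_C}\,x(v)\Big)\quad\text{for }v\in C,
\qquad\qquad\Phi_C(v)=0\quad\text{for }v\notin C.
\]
By \eqref{eq:forster}, $\|\Phi_C(v)\|_2^2\le1+s=k+2$. The map $\Phi_C$ does not depend on the row.

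\medskip\noindent{\bf Every good row correlates with a cell.} Fix a good row $u$ and write $y(v)=\IP_n(u,v)$. Let $B$ be the
set of columns where $f(u,\cdot)$ is not $\gamma'$-correct. Lemma~\ref{lem:isolation} gives a cell $C$ and an index $i$ such
that $G=\{\first(x(v))=i\}\setminus B$ has probability at least $1-\beta$ given $C$. Let $c=|c_i|$, with $c=0$ if $i=k+1$.
Put
\[
g=V_u+\sum_{j=i}^kc_j\lambda_j,\qquad\qquad E=|V_u|+kc .
\]
Then $|g|\le E$ everywhere. On $G$ we have $g=f(u,\cdot)$, and therefore
\begin{equation}\label{eq:onG}
yg=|g|\ \ge\ \max\{\gamma'c,\ |V_u|-kc\}\ \ge\ \frac{\gamma'}{3k}\,E .
\end{equation}
For the last inequality, use the first term of the maximum when $|V_u|\le2kc$ and the second term otherwise.

Let $N=\|V_u\|_C+kc\|1\|_C$. It is positive, because $g\ne0$ on $G\cap C$. By \eqref{eq:forster}, we have $\sigma E\le N$ on
$C$ and $\Ex[\sigma E\mid C]\ge N/\Delta$. We use \eqref{eq:onG} on $G$, and $|g|\le E$ outside $G$, to get
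\[
\Ex[y\sigma g\mid C]\ \ge\ \frac{\gamma'}{3k}\Big(\frac N\Delta-\beta N\Big)-\beta N\ \ge\ 3\beta N-2\beta N\ =\ \beta N .
\]
On $C$ we can write $\sigma g=\langle w,\Phi_C\rangle$. The first block of $w$ is $A^{-\top}\phi(u)$. The second block has at
most $k$ nonzero entries, each of absolute value at most $c\|1\|_C$. Thus $\|w\|_2\le N$. By Cauchy--Schwarz and the bound
$D(C)\ge\eta_R/\beta$,
\begin{equation}\label{eq:corr}
\big\|\Ex_v[\IP_n(u,v)\,\Phi_C(v)]\big\|_2\ \ge\ \eta_R .
\end{equation}

\medskip\noindent{\bf Counting.} The rows of $\IP_n$ form an orthonormal basis under $D$. Applying Parseval's identity to each
coordinate of $\Phi_C$ gives
\[
\sum_u\big\|\Ex_v[\IP_n(u,v)\,\Phi_C(v)]\big\|_2^2=\Ex_v\|\Phi_C(v)\|_2^2\le k+2 .
\]
So each cell satisfies \eqref{eq:corr} for at most $(k+2)/\eta_R^2$ rows. Therefore
\[
2^{n-1}\ \le\ \kappa^{-F2^{R+1}}\,(k+2)\,\eta_R^{-2}\ \le\ W^{O(2^Rk^{1/R})} .
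\]
Taking logarithms completes the proof.
\end{proof}

For $k\ge2$, the choice $R=\lceil\sqrt{\log k}\,\rceil$ shows that an expression that is $\gamma$-correct everywhere satisfies
\begin{equation}\label{eq:opt}
n\ \le\ 2K\cdot4^{\sqrt{\log k}}\,\log W .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:intro-eldl}]
By \eqref{eq:dl}, a decision list of $k$ equality gates that computes $\IP_n$ gives an expression \eqref{eq:form} with $d=0$
that is $\frac12$-correct everywhere. We may assume that $2\le k\le n^{\log n}$, so $\log W=O(\log^2n)$. Then \eqref{eq:opt}
gives $2\sqrt{\log k}\ge\log n-O(\log\log n)$. Hence $\log k\ge(\frac14-o(1))\log^2n$.
\end{proof}

\begin{remark}
The bound tolerates errors. For a fixed integer $t\ge1$, take $R=2t$ in Theorem~\ref{thm:lower}. For large $n$, every decision
list of at most $n^t$ exact threshold functions then disagrees with $\IP_n$ on at least an $n^{-O_t(1)}$ fraction of the inputs.
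\end{remark}

Finally, consider a depth-two circuit $\sign(c_0+\sum_{j=1}^mc_jg_j)$ with arbitrary real weights $c_j$. Each bottom gate $g_j$
is a $\{0,1\}$-valued threshold function or exact threshold function of $(u,v)$. Fix $\alpha\in(0,1)$. Call a bottom gate
\emph{light} if it can be written with integer weights of total magnitude at most $2^{n^{1-\alpha}}$, and \emph{heavy}
otherwise.

\begin{cor}\label{cor:thr}
Suppose that such a circuit computes $\IP_n$. Suppose also that on every input the sum $c_0+\sum_jc_jg_j$ is nonzero, and that
its absolute value is at least $2^{-n^{1-\alpha}}|c_j|$ for each heavy gate $g_j$ that fires on that input. Then
$m\ge n^{(\alpha^2/4-o(1))\log n}$.
\end{cor}
\begin{proof}
We may assume that $m\le n^{\log n}$. Viewed as a matrix, a light gate has at most $2\cdot2^{n^{1-\alpha}}+1$ distinct rows.
Collect $c_0$ and all the light gates into $V$. Its rank is $2^{O(n^{1-\alpha})}$.

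A heavy exact threshold gate is already an equality gate. For a heavy threshold gate we use a standard decomposition, as
in~\cite{HP,AW}. The gate tests whether $a(u)>b(v)$ for real-valued functions $a$ and $b$. Replacing their values by their
positions in sorted order, we may assume that they are $(n+1)$-bit integers. Now $a(u)>b(v)$ if and only if there is a position
$t$ such that the more significant bits agree, $a_t(u)=1$ and $b_t(v)=0$. There is at most one such $t$. For each $t$, this
condition is the equality
\[
(a_{<t}(u),\ a_t(u),\ 0)=(b_{<t}(v),\ 1,\ b_t(v)).
\]
So the gate is a sum of $n+1$ disjoint equality gates. Give each of them the coefficient of the original gate. This changes
neither the sum at the top gate nor the largest coefficient of a heavy gate that fires.

We obtain an expression \eqref{eq:form} that is $2^{-n^{1-\alpha}}$-correct everywhere. After padding with zero coefficients,
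$k=(n+1)m$. Also $\log W=O(n^{1-\alpha})$. By \eqref{eq:opt}, $2\sqrt{\log k}\ge\alpha\log n-O(1)$, and the bound on $m$
follows.
\end{proof}

The hypothesis of Corollary~\ref{cor:thr} can be met by circuits with polynomially bounded integer weights at the top, by
circuits with polynomially bounded integer weights at the bottom, and by decision lists of threshold and exact threshold
functions. It follows that if $\IP_n$ has polynomial-size depth-two threshold circuits, they must cancel the contribution of some
heavy gate to within a factor $2^{-n^{1-o(1)}}$ on some input.

\end{document}
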